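# Near-Universal Error Scaling Laws for Kernel Classification with Random Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Loureiro, Krzakala and Zdeborová predicted, heuristically and for Gaussian features, that the error of a Support Vector Machine (SVM) on noiseless labels decays as $n^{-\alpha\bar r/(1+\alpha\bar r)}$. Here $\alpha$ is the capacity, $r$ is the source and $\bar r=\min(r,1/2)$. They observed the same law on real images, whose features are not Gaussian. We prove that the suitably regularized SVM achieves this rate for every input distribution and kernel satisfying the source and capacity conditions, provided the teacher is generic. It may be a fixed function cut at a random threshold, or a Gaussian function with variance bounded below. For such Gaussian teachers with power-law coefficients we also prove a converse. If $r<1/2$, the kernel eigenfunctions are delocalized and the data have intrinsic dimension at least $D>1$, then no algorithm improves the exponent by more than a factor $1+1/D$. In this class we determine exactly, for every $r$, the interval of possible Bayes-optimal exponents. The Gaussian design with an intercept lies at its slow end. Without regularization, the distribution-free rate fails for $\alpha<2$.

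## I. Introduction and related work

The test error of a learning algorithm often falls as a power of the number of samples $n$ [2]. For regression, the exponent can be read from two spectral quantities: the decay of the kernel eigenvalues, or capacity $\alpha$, and the decay of the target in the kernel eigenbasis, or source $r$ [3–5].

Cui et al. [1] asked for the corresponding relation in classification. They obtained one by a heuristic analysis of Gaussian features, and found that it also describes MNIST and CIFAR 10. This agreement has lacked an explanation. A classifier is determined by the few samples near the decision boundary, and the spectrum of the whole distribution need not say anything about them. Accordingly, the known distribution-free rates are slower than the Gaussian one, and [1] presents this gap as a difference between classification and regression.

We show that the gap closes when the teacher is generic. We also determine how much faster than Gaussian data any other data can be learned.

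### Related works

*Scaling laws —* Gaussian teachers are a standard model for learning curves [6,7]. Spigler et al. [6] derive regression exponents for them and measure the intrinsic dimension of image data. For classification, exponents are available in particular geometries. These include the heuristic SVM analysis of Paccolat et al. [8] for isotropic kernels, the discrete model of Hutter [9], and the classical rates for smooth boundaries [10]. Our results assume no particular geometry.

*Gaussian universality —* The max-margin error is known to be universal for certain feature models when the number of features is proportional to $n$ [11]. The error is then of order one, so these results do not determine a decay exponent.

*Worst-case analyses for SVM —* The spectral oracle inequalities of [12,13] use the covariance of the whole distribution. As evaluated in [1], the bound of [12] gives the exponent $\min(1/2,\alpha/(3+\alpha))$ for $r>1/2$. Sharp radius–margin bounds [14] do not use the spectrum. Covariances weighted by the curvature of the loss appear in [15], whose smoothness assumptions exclude the hinge.

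*Methods —* Our upper bound uses the leave-one-out approach to the SVM [16], with a log-determinant of the kind found in the mistake bound of the second-order perceptron [17]. Our lower bound combines Talagrand's transport inequality [18] with the energy method used for slices of fractal measures [19]. The bound of the Bayes error by the entropy of the labels goes back to [20].

### Main contribution

Labels are noiseless throughout. Section III treats every input distribution and kernel satisfying the source and capacity conditions, with a random-threshold or nondegenerate Gaussian teacher. The SVM with a suitable power-law regularization satisfies

$$\epsilon_g^{\rm SVM}\le C\,n^{-\frac{\alpha\min(r,1/2)}{1+\alpha\min(r,1/2)}}.$$

The features need not be Gaussian, independent or bounded. For $r>1/2$, the exponent is $\alpha/(2+\alpha)$, against $\min(1/2,\alpha/(3+\alpha))$ above.

Section IV treats power-law Gaussian teachers, on data with delocalized eigenfunctions and intrinsic dimension at least $D>1$. For $r<1/2$ we obtain

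$$c\,n^{-\frac{\alpha r}{1+\alpha r-\min(\alpha r,\,1/D)}}\;\le\;\epsilon_g^{\rm Bayes}\;\le\;\epsilon_g^{\rm SVM}\;\le\;C\,n^{-\frac{\alpha r}{1+\alpha r}}.$$

In this class the spectrum therefore fixes the exponent up to a relative error $1/D$, and the SVM is optimal to the same accuracy. Every exponent between the two bounds occurs as a Bayes-optimal exponent.

## II. Setting

### A. Kernel classification

The inputs $x_1,\dots,x_n$ are independent with law $\nu$ on a measurable space $\mathcal X$. The kernel is $K(x,x')=\psi(x)^\top\psi(x')$, where $\psi:\mathcal X\to\ell^2$ is measurable and written in its eigenbasis:

$$\Sigma=\int\psi\psi^\top d\nu=\mathrm{diag}(\omega_1,\omega_2,\dots),\qquad \omega_1\ge\omega_2\ge\dots>0 .$$

The functions $e_k=\psi_k/\sqrt{\omega_k}$ are orthonormal in $L^2(\nu)$. We write $\mathcal H$ for the reproducing kernel Hilbert space.

The labels are $y=\mathrm{sign} f^\star(x)$, where the teacher $f^\star=\sum_k\theta^\star_k\psi_k$ is independent of the inputs. The SVM is the minimizer $\hat w$ of

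$$\frac1n\sum_{i=1}^n\big(1-y_i\,w^\top\psi(x_i)\big)_++\lambda\|w\|^2. \tag{1}$$

The letters $c,C$ denote positive constants that do not depend on $n$ or $\lambda$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. Logarithms are natural.

### B. Source and capacity conditions

Let $\alpha>1$, $r>0$ and $\bar r=\min(r,1/2)$. For the upper bound we assume

$$\omega_k\le Ck^{-\alpha},\qquad \sum_k\min(\omega_k,\mu)\,\mathbb E\,\theta_k^{\star2}\le C\mu^{2\bar r}\quad(0<\mu\le1). \tag{2}$$

The usual conditions $\mathrm{tr}\,\Sigma^{1/\alpha}<\infty$ and $\mathbb E\,\theta^{\star\top}\Sigma^{1-2r}\theta^\star<\infty$ imply (2), since $\min(\omega,\mu)\le\omega^{1-2\bar r}\mu^{2\bar r}$. For $r\ne1/2$, so do the power laws of [1]:

$$\omega_k\asymp k^{-\alpha},\qquad v_k:=\omega_k\,\mathbb E\,\theta_k^{\star2}\asymp k^{-1-2\beta},\qquad \beta:=\alpha r. \tag{3}$$

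### C. Generic teachers

The spectrum alone implies no rate. To see this, let $\mathcal X=\mathbb N$ carry masses $p_j\propto j^{-1-\eta}$. Take $\psi_j=(j^{-\alpha}/p_j)^{1/2}\mathbf 1_{\{j\}}$ and $\theta_j^\star=\pm2^{-j}$ with random signs. Then (2) holds for every $r$. Yet every algorithm errs on average on half of the unseen mass, which is of order $n^{-\eta/(1+\eta)}$, and $\eta>0$ is arbitrary.

In this example the teacher is almost zero on the rare inputs. We exclude this by calling a teacher *generic* if it has one of the following forms.

**(L) Random level set.** Here $f^\star=f_0-b$, where $f_0$ is any fixed function whose coefficients satisfy (2). The threshold $b$ has a bounded density and a finite second moment. We require $1\in\mathcal H$, so that the SVM has an intercept.

**(G) Gaussian teacher.** The $\theta^\star_k$ are independent centered Gaussian variables, and $\sigma(x)^2:=\mathbb E f^\star(x)^2\ge\sigma_0^2>0$ for almost every $x$.

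Under (3), the variance condition holds whenever some eigenfunction is bounded away from zero. This includes every kernel with $c\le K\le C$, such as the RBF kernel on bounded inputs. Indeed, $e_1$ can then be chosen nonnegative, and $\omega_1e_1(x)=\int K(x,\cdot)e_1\,d\nu\ge c\int e_1\,d\nu>0$.

### D. Misclassification error

Let $\epsilon_g(f^\star)$ be the probability of misclassifying a fresh input, averaged over the training set, for a given teacher. A zero score counts as an error. Put $\epsilon_g=\mathbb E\,\epsilon_g(f^\star)$. The Bayes error $\epsilon_g^{\rm Bayes}$ is the infimum of $\epsilon_g$ over all algorithms, which may know $\nu$ and the law of the teacher.

## III. SVM classification

### A. Decay rates for arbitrary data

**Theorem 1.** *Assume (2), and let the teacher be of type (L) or (G). For all $n\ge1$ and $0<\lambda\le1$,*

$$\epsilon_g^{\rm SVM}\le C\Big(\lambda^{\frac{\bar r}{1+\bar r}}+\frac1n\,\lambda^{-\frac1{\alpha(1+\bar r)}}\Big). \tag{4}$$

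*In particular, for $\lambda=n^{-\ell^\star}$ with $\ell^\star=\alpha(1+\bar r)/(1+\alpha\bar r)$,*

$$\epsilon_g^{\rm SVM}\le C\,n^{-\frac{\alpha\bar r}{1+\alpha\bar r}}. \tag{5}$$

*With this regularization, almost every teacher satisfies $\epsilon_g^{\rm SVM}(f^\star)=O\big(n^{-\alpha\bar r/(1+\alpha\bar r)}\log^2n\big)$.*

The proof is in Appendix A. Taking $b$ Gaussian in (L) turns the last assertion into a statement about fixed teachers: it holds for every $f_0$ satisfying (2) and Lebesgue-almost every threshold.

For $\lambda=n^{-\ell}$ with $0\le\ell\le\ell^\star$, the bound (4) is of order $n^{-\ell\bar r/(1+\bar r)}$. This exponent and the value of $\ell^\star$ agree with those conjectured in [1, Appendix B] for Gaussian features and $r\le1/2$.

### B. Comparison to classical rates

An SVM that resolves the teacher to accuracy $\kappa$ depends mainly on the samples in the band $|f^\star|\lesssim\kappa$. For a general teacher, the second moment $\int_{\rm band}\psi\psi^\top d\nu$ can only be bounded by $\Sigma$. Under the Gaussian design it is of order $\kappa\Sigma$ away from the teacher direction. This factor $\kappa$ accounts for the faster rate.

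A generic teacher supplies the same factor on any data. Each fixed input falls in the band with probability $O(\kappa)$, so the second moment of the band is on average at most $C\kappa\Sigma$. The work in the proof is to show that the SVM depends only on such a localized quantity, without any tail assumption on the features.

### C. The role of regularization

The prediction of [1] extends to the max-margin limit $\lambda=0^+$. That part does not carry over to arbitrary data.

**Proposition 2.** *For every $1<\alpha<2$ there are a distribution, a bounded kernel with $\omega_k\asymp k^{-\alpha}$ and $1\in\mathcal H$, and a function $f_0\in\mathcal H$ with the following property. For every $b\in(-1,1)$ and all large $n$, the max-margin classifier satisfies $\epsilon_g(f_0-b)\ge c\,n^{-(\alpha-1)/\alpha}$.*

For $\alpha<2$ we have $(\alpha-1)/\alpha<\alpha/(2+\alpha)$, so this is polynomially slower than (5). The example is given in Appendix D.

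## IV. Bayes-optimal classification

### A. Delocalization and intrinsic dimension

In this section the teacher is of type (G) and satisfies (3). Thus $f^\star=\sum_k\sqrt{v_k}\,G_ke_k$ with independent standard Gaussian variables $G_k$.

We call the eigenfunctions *delocalized* if, for some $c_0>0$ and all large $k$,

$$\nu\Big(\frac1k\sum_{k<j\le2k}e_j^2\ge c_0\Big)\ge c_0. \tag{6}$$

The average in (6) has mean one. By the Paley–Zygmund inequality, (6) holds whenever the functions $k^{-1}\sum_{j\le k}e_j^2$ are bounded in $L^q(\nu)$ for some $q>1$. This covers Fourier modes, spherical harmonics ordered by degree, and all eigenfunctions with uniformly bounded fourth moments.

To measure how well the teacher distinguishes two inputs, define $\varrho\ge0$ by

$$\varrho(x,x')^2=\det\mathrm{Cov}\big(f^\star(x),f^\star(x')\big)=\sum_{i<j}v_iv_j\big(e_i(x)e_j(x')-e_j(x)e_i(x')\big)^2. \tag{7}$$

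The data have *intrinsic dimension at least $D$* if

$$(\nu\otimes\nu)(\varrho\le\delta)\le C\delta^D\qquad\text{for all }\delta>0. \tag{8}$$

This is a lower bound on a correlation dimension in the sense of [21]. If $e_1=1$, then (7) gives

$$\varrho(x,x')^2\ge v_1\sum_{j\ge2}v_j\big(e_j(x)-e_j(x')\big)^2. \tag{9}$$

It then suffices that finitely many kernel principal components satisfy (8) for their Euclidean distance.

### B. Decay rates for arbitrary algorithms

**Theorem 3.** *Let the teacher be of type (G), and assume (3), (6), and (8) with $D>1$. Put $\gamma=\min(\beta,1/D)$. Then for all $n\ge1$,*

$$c\,n^{-\frac{\beta}{1+\beta-\gamma}}\le\epsilon_g^{\rm Bayes}\le C\,n^{-\frac\beta{1+\beta}}. \tag{10}$$

*For every algorithm and every $n$, the bound $\epsilon_g(f^\star)\ge c\,n^{-\beta/(1+\beta-\gamma)}$ holds with probability at least $c$ over the teacher. If $r<1/2$, the SVM with $\lambda=n^{-\ell^\star}$ satisfies both bounds in (10).*

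*If (8) is dropped, (10) remains true with $\gamma=\beta$.*

The proof is in Appendix B. The ratio of the two exponents in (10) is $1+\gamma/(1+\beta-\gamma)$, which is at most $1+1/D$.

The dimension enters as follows. The modes with index between $k$ and $2k$ move the teacher by about $\kappa=k^{-\beta}$. The labels carry only $O(n\kappa)$ nats of information about them. In low dimension, many combinations of these modes are supported away from the boundary and need not be learned. In dimension $D$, however, at least of order $k^{1-1/D}$ directions remain visible in the band. The error therefore stays above $c\kappa$ until $n\kappa$ reaches this number.

### C. The exact range of exponents

**Theorem 4.** *Fix $\alpha>1$, $r>0$ and $D>1$. For every $\gamma\in[0,\min(\beta,1/D)]$ there is a model satisfying all assumptions of Theorem 3 for which, for $n\ge2$,*

$$c\,n^{-\frac\beta{1+\beta-\gamma}}\le\epsilon_g^{\rm Bayes}\le C\,n^{-\frac\beta{1+\beta-\gamma}}\log^2n .$$

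*For $\gamma=0$ one may take the Gaussian design with a constant feature, and the logarithm is then absent.*

The proof is in Appendix C. Together, Theorems 3 and 4 show that the Bayes-optimal exponents in this class form exactly the interval

$$\Big[\frac{\beta}{1+\beta},\ \frac{\beta}{1+\beta-\min(\beta,1/D)}\Big].$$

The Gaussian design is the worst case. On it, for $r<1/2$, the regularized SVM is Bayes-optimal up to a constant factor. When $s:=\beta D\ge1$, the other endpoint equals $s/(s+D-1)$, the classical exponent for boundaries of smoothness $s$ in dimension $D$ [10].

Delocalization cannot be removed from the last assertion of Theorem 3. Take $\mathcal X=\mathbb N$ with masses $p_j=v_j\propto j^{-1-2\beta}$, and $e_j=p_j^{-1/2}\mathbf 1_{\{j\}}$. This is the model of [9]. Memorizing the sample gives an error of order $n^{-2\beta/(1+2\beta)}$, which beats $n^{-\beta}$ when $\beta<1/2$.

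## V. Remarks for real data-sets

The table evaluates the interval above with the coefficients of [1, Table I] and the dimensions measured in [6].

| Data-set | Kernel | $\alpha$ | $r$ | $D$ | Interval of exponents |
|---|---|---|---|---|---|
| CIFAR 10 | polynomial | 1.51 | 0.07 | 35 | $[0.096,\ 0.098]$ |
| CIFAR 10 | RBF | 1.005 | 0.07 | 35 | $[0.066,\ 0.068]$ |
| MNIST | RBF | 1.65 | 0.39 | 15 | $[0.39,\ 0.41]$ |

At these values, non-Gaussianity of the features changes the exponent by less than five percent within the class of Theorem 3. This offers an explanation of the agreement reported in [1].

The table is an illustration and does not verify our assumptions. Real labels are not drawn from a Gaussian teacher, the dimensions in [6] were measured in input space, and the main experiments in [1] use almost no regularization.

## VI. Conclusion

For generic teachers and noiseless labels, the exponent predicted under the Gaussian design is a distribution-free guarantee for the regularized SVM. For power-law Gaussian teachers with $r<1/2$, on delocalized data of dimension at least $D>1$, it is also the true exponent of both the SVM and the best possible algorithm, up to a factor $1+1/D$.

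Two questions remain outside these results. For $r>1/2$ we determine the range of Bayes-optimal exponents, but give no matching lower bound for the saturated SVM rate. We also do not characterize the distributions on which the max-margin classifier attains (5).

## Appendix A: Rates for the regularized SVM

### 1. Counting leave-one-out errors

Fix $z_1,\dots,z_N\in\ell^2$ and $\Gamma>0$. Let $w$ minimize

$$\mathcal R(w)=\tfrac12\|w\|^2+\Gamma\sum_{j=1}^N(1-w^\top z_j)_+ .$$

Let $w^{(i)}$ minimize $\mathcal R_i$, the same objective without its $i$-th loss term. Put $m_j=w^\top z_j$. The optimality conditions give $w=\sum_j\tau_jz_j$ with $0\le\tau_j\le\Gamma$, where $\tau_j=0$ if $m_j>1$ and $\tau_j=\Gamma$ if $m_j<1$.

**Lemma 5.** *Let $I$ be any set of indices $i$ with $z_i^\top w^{(i)}\le0$, and let $q_i\ge2/\Gamma$. Then*

$$|I|\le\sum_{i\in I}q_i\tau_i+\sum_k\log\Big(1+\sum_{i\in I}\frac{z_{ik}^2}{q_i}\Big).$$

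*Proof.* An index with $\tau_i>\Gamma/2$ has $q_i\tau_i>1$. We may therefore assume that $\tau_i\le\Gamma/2$ for all $i\in I$.

Define $B_j(t)=\Gamma\big[(1-m_j+t)_+-(1-m_j)_+\big]-\tau_jt$. The optimality conditions give $B_j\ge0$. If $0<\tau_j\le\Gamma/2$, then $m_j=1$ and $B_j(t)=\Gamma t_+-\tau_jt\ge\tau_j|t|$.

Fix $i\in I$ and put $d=w-w^{(i)}$. Expanding, and using $w=\sum_j\tau_jz_j$, we get

$$\mathcal R_i(w^{(i)})-\mathcal R_i(w)=\tfrac12\|d\|^2-\tau_i\,d^\top z_i+\sum_{j\ne i}B_j(d^\top z_j).$$

By strong convexity, the left side is at most $-\frac12\|d\|^2$. Hence

$$\|d\|^2+\sum_{j\ne i}B_j(d^\top z_j)\le\tau_i\,d^\top z_i. \tag{A1}$$

If $\tau_i=0$, then $d=0$ and $m_i\le0$, which would force $\tau_i=\Gamma$. So $\tau_i>0$, which gives $m_i=1$ and $d^\top z_i\ge1$. Set $d_i=d/(d^\top z_i)$. By (A1),

$$d_i^\top z_i=1,\qquad\|d_i\|^2\le\tau_i,\qquad\sum_{j\in I\setminus\{i\}}\tau_j\,|d_i^\top z_j|\le\tau_i .$$

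Let $P=(d_i^\top z_j)_{i,j\in I}$. Gershgorin's theorem, applied to $\mathrm{diag}(\tau)^{-1}P\,\mathrm{diag}(\tau)$, shows that every eigenvalue $\zeta$ of $P$ satisfies $|\zeta-1|\le1$. Since $1+t\ge3^{t/2}$ on $[0,2]$, we have $|1+\zeta|\ge3^{\mathrm{Re}\,\zeta/2}$. As $\mathrm{tr}\,P=|I|$, it follows that

$$\det(1+P)^2\ge3^{|I|}.$$

Let $(\delta_i)$ be the standard basis of $\mathbb R^I$. In $\mathbb R^I\oplus\ell^2$, consider the vectors $a_i=(\delta_i,\sqrt{q_i}\,d_i)$ and $b_i=(\delta_i,z_i/\sqrt{q_i})$. The matrix $(a_i^\top b_j)$ is similar to $1+P$. The Cauchy–Schwarz inequality for Gram determinants therefore gives

$$3^{|I|}\le\det(a_i^\top a_j)\,\det(b_i^\top b_j)\le\prod_{i\in I}(1+q_i\tau_i)\,\prod_k\Big(1+\sum_{i\in I}\frac{z_{ik}^2}{q_i}\Big).$$

The last step applies Hadamard's inequality to each factor. For the second factor, first use $\det(1+ZZ^\top)=\det(1+Z^\top Z)$ on finitely many coordinates, and then pass to the limit. Taking logarithms proves the lemma, since $\log3>1$. ∎

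### 2. A localized error bound

Draw $N=n+1$ samples. Put $z_i=y_i\psi(x_i)$ and $\Gamma=1/(2n\lambda)$. Then $w^{(i)}$ is the SVM (1) trained on the $n$ samples other than $i$.

Let $\kappa>0$, let $g\in\mathcal H$, and let $W\ge1$ be a function on $\mathcal X$. Both $g$ and $W$ may depend on the teacher, but not on the samples. Define

$$\Delta=f^\star-g,\qquad L=\frac1\kappa\big(\kappa+2|\Delta|-|f^\star|\big)_+ .$$

Let $u$ be the weight vector of $2g/\kappa$. Since $yg\ge|f^\star|-|\Delta|$, we have

$$1+\frac{|f^\star(x_i)|}\kappa\le u^\top z_i+L(x_i). \tag{A2}$$

In particular $(1-u^\top z_i)_+\le L(x_i)$, so

$$\tfrac12\|w\|^2\le\mathcal R(u)\le\tfrac12\|u\|^2+\Gamma\sum_iL(x_i).$$

Multiply (A2) by $\tau_i\le\Gamma$ and sum over $i$. Using $u^\top w\le\frac12\|u\|^2+\frac12\|w\|^2$, we obtain

$$\sum_i\tau_i\Big(1+\frac{|f^\star(x_i)|}\kappa\Big)\le u^\top w+\Gamma\sum_iL(x_i)\le\|u\|^2+2\Gamma\sum_iL(x_i). \tag{A3}$$

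Apply Lemma 5 with $q_i=2W(x_i)/\Gamma$. Take for $I$ the leave-one-out errors that satisfy $W(x_i)\le1+|f^\star(x_i)|/\kappa$. By (A3),

$$\sum_{i\in I}q_i\tau_i\le\frac{16n\lambda\|g\|_{\mathcal H}^2}{\kappa^2}+4\sum_iL(x_i).$$

Let $\mathcal E$ be the event that the SVM misclassifies a fresh input $x$. Take expectations in Lemma 5 and divide by $N$. Exchangeability, Jensen's inequality and $N\le2n$ give

$$\mathbb P\Big(\mathcal E,\ W(x)\le1+\frac{|f^\star(x)|}\kappa\Big)\le\frac{16\lambda\,\mathbb E\|g\|_{\mathcal H}^2}{\kappa^2}+4\,\mathbb EL(x)+\frac1n\sum_k\log\Big(1+\frac1{2\lambda}\,\mathbb E\frac{\mathbf 1_{\mathcal E}\,\psi_k(x)^2}{W(x)}\Big). \tag{A4}$$

The same inequality holds conditionally on the teacher.

### 3. Proof of Theorem 1

*Choice of $g$.* Put $\mu=\lambda^{1/(1+\bar r)}$ and $\kappa=\mu^{\bar r}$, so that $\lambda=\mu\kappa$. In case (G), let $g=\sum_{\omega_k>\mu}\theta_k^\star\psi_k$. In case (L), truncate $f_0$ in the same way and subtract $b$. By (2), together with $1\in\mathcal H$ and $\mu\le\kappa^2$ in case (L),

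$$\mathbb E\,\Delta(x)^2\le C\kappa^2,\qquad\mathbb E\|g\|_{\mathcal H}^2\le C\kappa^2/\mu .$$

The first term on the right of (A4) is therefore at most $C\kappa$.

*The loss term.* Let $M$ be a bound on the density of $b$ in case (L), and let $M=1/\sigma_0$ in case (G). For fixed $x$, the variable $f^\star(x)$ has density at most $M$. With $V=\kappa+2|\Delta(x)|$, we claim that

$$\kappa\,\mathbb E[L(x)\mid x]\le M\,\mathbb E[V^2\mid x].$$

Since $\int(V-|t|)_+dt=V^2$, the claim holds whenever $f^\star(x)$ has density at most $M$ conditionally on $\Delta(x)$. This covers case (L), where $\Delta$ is deterministic. It also covers case (G) when $\mathrm{Var}\,g(x)\ge\sigma_0^2/2$, because $g$ and $\Delta$ are independent.

In the remaining case $\mathrm{Var}\,\Delta(x)\ge\sigma_0^2/2$, so $\mathbb E[V^2\mid x]\ge\sigma_0^2$. Then

$$\kappa\,\mathbb E[L(x)\mid x]\le\mathbb E[V^2\mid x]^{1/2}\le M\,\mathbb E[V^2\mid x].$$

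This proves the claim. Integrating over $x$ gives $\mathbb EL(x)\le C\kappa$.

*Choice of $W$.* Let $h(x)=\mathbb P(\mathcal E\mid x)$, where the probability is over both the teacher and the training set. This is a deterministic function, and $\int h\,d\nu=\epsilon_g^{\rm SVM}$. Take

$$W=1+\frac h{4M\kappa}.$$

Given $x$, the condition $W(x)\le1+|f^\star(x)|/\kappa$ fails only if $|f^\star(x)|<h(x)/(4M)$. This has probability at most $h(x)/2$. The left side of (A4) is thus at least $\epsilon_g^{\rm SVM}/2$. Moreover,

$$\mathbb E\frac{\mathbf 1_{\mathcal E}\,\psi_k(x)^2}{W(x)}=\int\frac hW\,\psi_k^2\,d\nu\le4M\kappa\,\omega_k .$$

For every $t>0$, the capacity condition gives

$$\sum_k\log(1+t\omega_k)\le\int_0^\infty\log(1+Cts^{-\alpha})\,ds\le Ct^{1/\alpha}. \tag{A5}$$

Hence $\epsilon_g^{\rm SVM}\le C(\kappa+n^{-1}\mu^{-1/\alpha})$, which is (4). The two terms are equal at $\lambda=n^{-\ell^\star}$, which gives (5).

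*Almost every teacher.* Write $a=\alpha\bar r/(1+\alpha\bar r)$. For $2^j\le n<2^{j+1}$ with $j\ge1$, use the $\mu$, $\kappa$ and $g$ associated with $\lambda_j=2^{-j\ell^\star}$. Apply (A4) conditionally on the teacher, with $W=1+|f^\star|/\kappa$. Since $n^{-\ell^\star}\asymp\lambda_j$, all these $n$ satisfy $\epsilon_g^{\rm SVM}(f^\star)\le U_j$, where

$$U_j=\frac{16\lambda_j\|g\|^2_{\mathcal H}}{\kappa^2}+4\int L\,d\nu+2^{-j}\sum_k\log\Big(1+\frac C{\lambda_j}\int\frac{\psi_k^2}W\,d\nu\Big).$$

For fixed $x$,

$$\mathbb E\frac1{W(x)}\le\kappa+2M\int_0^1\frac{\kappa\,dt}{\kappa+t}\le Cj\kappa .$$

By Jensen's inequality and (A5), $\mathbb EU_j\le Cj^{1/\alpha}2^{-ja}$. As $\alpha>1$, the series $\sum_jj^{-2}2^{ja}U_j$ has finite mean. Therefore $U_j=O(j^22^{-ja})$ almost surely. ∎

## Appendix B: Rates for Bayes-optimal classification

We prove Theorem 3.

For the upper bound, apply Theorem 1 to the kernel $\sum_kk^{-1-2\beta}e_k(x)e_k(x')$. Relative to this kernel, the teacher satisfies (3) with capacity $1+2\beta$ and source $\beta/(1+2\beta)<1/2$. Their product is $\beta$, so (5) gives the required rate. When $r<1/2$, Theorem 1 gives the same rate for $K$ itself.

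The rest of this appendix proves the lower bound.

### 1. One block of modes and its band

Fix a large integer $k$ and put $\kappa=k^{-\beta}$. Write

$$f^\star=F+G^\top\phi,\qquad G=(G_j)_{k<j\le2k},\qquad\phi=(\sqrt{v_j}\,e_j)_{k<j\le2k},$$

where $F$ is independent of $G$. Let $s(x)=\|\phi(x)\|$. By (3),

$$s^2\asymp\frac{\kappa^2}k\sum_{k<j\le2k}e_j^2,\qquad\int s^2d\nu\le C\kappa^2,\qquad\int\sigma^2d\nu<\infty .$$

By (6) and Markov's inequality, we can choose constants independent of $k$ such that

$$\mathcal X_0=\{x:\ c\kappa\le s(x)\le C\kappa,\ \sigma(x)\le C\}$$

has measure at least $c_0/2$. For $x\in\mathcal X_0$, let $u_x=\phi(x)/s(x)$. Define the band and its second moment by

$$B=\{x\in\mathcal X_0:|F(x)|\le s(x)\},\qquad S=\int_Bu_xu_x^\top\,d\nu(x).$$

Both depend only on $F$. On $\mathcal X_0$, the variable $F(x)$ is centered Gaussian with bounded variance, so

$$\mathbb E\,\nu(B)\ge c\kappa. \tag{B1}$$

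### 2. The band sees many directions

Fix $x,x'\in\mathcal X_0$. The event $\{|G^\top u_x|\le1,\ |G^\top u_{x'}|\le1\}$ is independent of $F$. By a union bound, its probability exceeds $1/3$. Hence

$$\mathbb P(x,x'\in B)\le3\,\mathbb P\big(|f^\star(x)|\le2s(x),\ |f^\star(x')|\le2s(x')\big)\le C\min\Big(\kappa,\frac{\kappa^2}{\varrho(x,x')}\Big). \tag{B2}$$

The last step uses that $f^\star(x)$ has density at most $1/\sigma_0$, and that the pair has density at most $1/(2\pi\varrho)$.

Orthonormality of the $e_j$ gives

$$\iint\big(\phi(x)^\top\phi(x')\big)^2d\nu\,d\nu=\sum_{k<j\le2k}v_j^2\le\frac{C\kappa^4}k, \tag{B3}$$

so $\iint_{\mathcal X_0^2}(u_x^\top u_{x'})^2\,d\nu\,d\nu\le C/k$. Also,

$$\mathbb E\,\mathrm{tr}\,S^2=\iint_{\mathcal X_0^2}\mathbb P(x,x'\in B)\,(u_x^\top u_{x'})^2\,d\nu\,d\nu. \tag{B4}$$

The first bound in (B2) shows that (B4) is at most $C\kappa/k=C\kappa^2k^{\beta-1}$. This does not use (8).

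Under (8) with $D>1$, a dyadic decomposition gives $\iint_{\varrho\le\delta}\varrho^{-1}d\nu\,d\nu\le C\delta^{D-1}$. Split (B4) at $\varrho=\delta$ and use the second bound in (B2), together with $|u_x^\top u_{x'}|\le1$ on $\{\varrho\le\delta\}$. This gives

$$\mathbb E\,\mathrm{tr}\,S^2\le C\kappa^2\Big(\frac1{k\delta}+\delta^{D-1}\Big).$$

Take $\delta=k^{-1/D}$. Combining the two estimates, we obtain

$$\mathbb E\,\mathrm{tr}\,S^2\le C\kappa^2k^{\gamma-1}. \tag{B5}$$

In what follows, $\gamma$ enters only through (B5).

### 3. The labels carry little information

Let $\mathcal F$ be generated by the coefficients outside the block, the training inputs and any internal randomness of the algorithm. Then $G$ is independent of $\mathcal F$.

Let $Y$ be the vector of training labels. Write $H$ for Shannon entropy, $h_2$ for the binary entropy function and $\Phi$ for the standard Gaussian distribution function. By subadditivity,

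$$H(Y\mid\mathcal F)\le n\,\mathbb E\,h_2\big(\Phi(F(x)/s(x))\big),$$

where the integrand is zero if $s(x)=0$.

Fix $x$. If $s(x)^2\le\sigma_0^2/2$, then $F(x)$ has density at most $1/\sigma_0$. Since $\int h_2(\Phi(t))\,dt<\infty$, the expectation over $F$ is at most $Cs(x)$. If $s(x)^2>\sigma_0^2/2$, the same bound follows from $h_2\le\log2$. Thus

$$H(Y\mid\mathcal F)\le Cn\kappa. \tag{B6}$$

Talagrand's inequality [18] states that any probability measure $\pi$ on $\mathbb R^k$ can be coupled with $\mathcal N(0,I_k)$ at mean squared distance at most $2\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,I_k))$.

Apply it to the conditional law of $G$ given $(\mathcal F,Y)$. This law is a standard Gaussian conditioned on the observed labels, so its mean relative entropy is $H(Y\mid\mathcal F)$. Optimal couplings can be chosen measurably [22, Corollary 5.22]. We obtain a standard Gaussian vector $G'$, independent of $(\mathcal F,Y)$, with

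$$\mathbb E\|G-G'\|^2\le Cn\kappa .$$

Each of $G$ and $G'$ is independent of $S$, so $\mathbb E\|S(G-G')\|^2\le4\,\mathbb E\,\mathrm{tr}\,S^2$. By the Cauchy–Schwarz inequality and (B5),

$$\mathbb E\int_B\big((G-G')^\top u_x\big)^2d\nu(x)=\mathbb E\,(G-G')^\top S(G-G')\le C\kappa\sqrt{n\,k^{\gamma-1-\beta}}. \tag{B7}$$

### 4. From the coupling to errors

Let $\hat y:\mathcal X\to\{\pm1\}$ be the output of any algorithm. It is determined by $(\mathcal F,Y)$, so the pair $(\hat y,B)$ is independent of $G'$.

Suppose that $x\in B$ satisfies

$$\hat y(x)\,G'^\top u_x<-2\qquad\text{and}\qquad|(G-G')^\top u_x|\le1 .$$

Then $\hat y(x)f^\star(x)<|F(x)|-s(x)\le0$, so $x$ is misclassified.

Let $Z$ be the measure of the misclassified part of $B$. By (B1), (B7) and Markov's inequality,

$$\mathbb EZ\ge\Phi(-2)\,\mathbb E\,\nu(B)-\mathbb E\,(G-G')^\top S(G-G')\ge\kappa\Big(c-C\sqrt{n\,k^{\gamma-1-\beta}}\Big).$$

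Choose $k=\lceil(C'n)^{1/(1+\beta-\gamma)}\rceil$ with $C'$ large. Then $\epsilon_g\ge\mathbb EZ\ge c\kappa$, which is the lower bound in (10).

Finally, (B2) and (8) give

$$\mathbb EZ^2\le\mathbb E\,\nu(B)^2\le C\kappa^2\iint\varrho^{-1}d\nu\,d\nu\le C\kappa^2 .$$

Apply the Paley–Zygmund inequality to $\mathbb E[Z\mid f^\star]$, which is at most $\epsilon_g(f^\star)$. It shows that $\epsilon_g(f^\star)\ge c\kappa$ with probability at least $c$. ∎

## Appendix C: Models attaining each exponent

We prove Theorem 4. In both constructions $e_1=1$, $\omega_k=k^{-\alpha}$ and $v_k=k^{-1-2\beta}$. Thus (3) holds and $\sigma\ge1$.

### 1. The Gaussian design, $\gamma=0$

Let $e_2,e_3,\dots$ be independent standard Gaussian variables under $\nu$. Condition (6) follows from the law of large numbers. Keeping $\lceil D\rceil$ terms in (9) gives (8).

Keeping only two terms gives $\varrho\ge c\varrho_0$, where $\varrho_0$ is the norm of $(e_j(x)-e_j(x'))_{j=2,3}$. Under $\nu\otimes\nu$, the variable $1/\varrho_0$ is integrable. For $k\ge3$ it is also independent of $\phi(x)^\top\phi(x')$. By (B2)–(B4),

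$$\mathbb E\,\mathrm{tr}\,S^2\le\frac C{\kappa^2}\iint\frac{(\phi(x)^\top\phi(x'))^2}{\varrho_0}\,d\nu\,d\nu\le\frac{C\kappa^2}k .$$

This is (B5) with $\gamma=0$. Appendix B then gives $\epsilon_g^{\rm Bayes}\asymp n^{-\beta/(1+\beta)}$.

### 2. A model of dimension $1/\gamma$

Let $0<\gamma\le\min(\beta,1/D)$, so that $\gamma<1$. Let $\nu$ be uniform on sequences $x=(\xi_1,\xi_2,\dots)\in\{\pm1\}^{\mathbb N}$. For a word $u$ of length $|u|=j\ge0$, write $[u]$ for the set of sequences beginning with $u$. Choose an integer $m$ with $2^{-\gamma m}\le1/3$, and define

$$t_a(x)=\sum_{i\equiv a\ (\mathrm{mod}\ m)}2^{-\gamma i}\xi_i\quad(1\le a\le m),\qquad\chi_u(x)=\xi_{j+1}\xi_{j+2}\,\mathbf 1_{[u]}(x).$$

The functions $1$, $t_a$ and $\chi_u$ are mutually orthogonal. Indeed, $\chi_u$ is odd in each of $\xi_{j+1}$ and $\xi_{j+2}$. The constant, each coordinate $\xi_i$, and each $\chi_{u'}$ with $|u'|<j$ all fail to depend on at least one of these two variables. Distinct words of equal length give disjoint supports, and the $t_a$ are centered and involve disjoint sets of coordinates.

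Normalize these functions and list them as $(e_k)$: first $1,t_1,\dots,t_m$, then the $\chi_u$ by increasing length. Then $\sum_{i\le k}e_i^2\le Ck$, so (6) holds. In the teacher, the coefficient of $\chi_u$ has standard deviation of order $2^{-\beta|u|}$.

Suppose that $x$ and $x'$ first differ at position $i$, and let $a\equiv i \pmod m$. Then

$$|t_a(x)-t_a(x')|\ge2\cdot2^{-\gamma i}\Big(1-\sum_{l\ge1}3^{-l}\Big)=2^{-\gamma i}.$$

By (9), $\varrho(x,x')\ge c\,2^{-\gamma i}$. Two independent sequences agree on their first $j$ positions with probability $2^{-j}$. Hence (8) holds with exponent $1/\gamma\ge D$. Theorem 3, applied with this exponent, gives the lower bound of Theorem 4.

### 3. The matching upper bound

We may assume that $n$ is large. Let $J$ be the largest integer with $2^{(1+\beta-\gamma)J}\le n$, and put $\kappa=2^{-\beta J}$. Then

$$2^J\le n,\qquad 1\le2^{(1-\gamma)J}\le n\kappa,\qquad\kappa\asymp n^{-\frac\beta{1+\beta-\gamma}} .$$

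*Discretization.* Form $\tilde f$ from $f^\star$ by removing the words of length at least $J$, and rounding each remaining $G_k$ to the nearest point of $n^{-1}\mathbb Z\cap[-\log n,\log n]$. Let $R$ be the removed part. It is independent of $G_1$, and $\mathbb E|R(x)|\le C\kappa$.

Outside an event of probability at most $C/n$, all retained $G_k$ satisfy $|G_k|\le\log n$. In that case $|\tilde f-f^\star|\le C/n+|R|$. Since $G_1$ has a bounded density,

$$\mathbb P\big(\mathrm{sign}\,\tilde f(x)\ne y\big)\le C\kappa. \tag{C1}$$

*Pruning.* Put $\eta_j=C_0\,2^{-\gamma j}\log n$. Because $\gamma\le\beta$, a large enough $C_0$ ensures two properties for every $j$:

- At every point, the absolute values of the terms of $\tilde f$ with $|u|\ge j$ sum to at most $\eta_j$.
- The oscillation of $\tilde f$ on each $[u]$ with $|u|=j$ is at most $\eta_j$.

Call a word $u$ with $|u|<J$ *active* if $|\tilde f|\le\eta_{|u|}$ somewhere on $[u]$. Let $f^\circ$ be $\tilde f$ with the inactive words removed. If the shortest inactive prefix of $x$ has length $j$, then

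$$|\tilde f(x)|>\eta_j\ge|\tilde f(x)-f^\circ(x)| .$$

If $x$ has no inactive prefix, the two functions agree at $x$. So $f^\circ$ and $\tilde f$ have the same sign everywhere.

If a word $u$ of length $j$ is active, then $|\tilde f|\le2\eta_j$ at any fixed point of $[u]$. Conditioning on all coefficients except $G_1$ shows that this has probability at most $C(\eta_j+1/n)\le C\eta_j$. The expected number of active words is therefore at most

$$C\sum_{j<J}2^j\eta_j\le Cn\kappa\log n .$$

*Entropy.* Each active word and each rounded coefficient can be encoded with $O(\log n)$ bits. Hence $H(f^\circ)\le Cn\kappa\log^2n$. By (C1),

$$H(y_1,\dots,y_n\mid x_1,\dots,x_n)\le H(f^\circ)+n\,h_2(C\kappa)\le Cn\kappa\log^2n .$$

The left side equals $H_1+\dots+H_n$, where $H_i=H(y_i\mid x_1,\dots,x_i,y_1,\dots,y_{i-1})$. By exchangeability, $H_i$ is nonincreasing. Since $\min(p,1-p)\le h_2(p)$, we conclude that

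$$\epsilon_g^{\rm Bayes}\le H_{n+1}\le C\kappa\log^2n .\qquad∎$$

## Appendix D: Remark on max-margin classification

We prove Proposition 2. Let $\mathcal X$ be the disjoint union of $[-1,1]$ and $\mathbb N$, each of mass $1/2$. The law is uniform on the interval and has masses $p_j\propto j^{-\alpha}$ on $\mathbb N$. Before diagonalization, which does not affect the SVM, the features are

$$\psi(t)=(1,t,0,\mathbf 0),\qquad\psi(j)=(0,-1,1,\delta_j),$$

where $(\delta_j)$ is the standard basis of $\ell^2$.

The kernel is the sum of a kernel of rank at most three and a diagonal kernel with eigenvalues $p_j$. Hence $\omega_k\asymp k^{-\alpha}$. The constant function has weights $(1,0,1,\mathbf 0)$. Let $f_0$ have weights $(0,1,2,\mathbf 0)$, so that $f_0(t)=t$ and $f_0(j)=1$. For $b\in(-1,1)$, every integer has label $+1$.

Let $m$ be the number of distinct integers in the sample. Then $\mathbb E\,m\le\sum_j\min(1,np_j)\le Cn^{1/\alpha}$. For a large constant $A$ and all large $n$, the following two events hold together with probability at least $1/2$:

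- $m\le An^{1/\alpha}$.
- The sample contains a point of the interval within distance $A/n$ of $b$ on each side.

Work on this event, and let $w$ be the minimum-norm vector with $y_iw^\top\psi(x_i)\ge1$ for all $i$. The constraints at the two points near $b$ force $w_2\ge n/A$, which exceeds $m$ for large $n$.

Each observed integer $j$ imposes $w_3+w_{3+j}\ge1+w_2$. For given $w_2$, the norm is minimized by $w_3=m(1+w_2)/(m+1)$, with $w_{3+j}=0$ for every unobserved $j$. Each unobserved integer therefore has score

$$w_3-w_2=\frac{m-w_2}{m+1}<0$$

and is misclassified. These integers have total mass at least $\sum_{j>m}p_j\ge c\,n^{-(\alpha-1)/\alpha}$. ∎
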